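# Importance samplers of arbitrary order for stochastic differential equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct importance samplers for a stochastic differential equation with additive noise of variance $\varepsilon$, conditioned on an observation at a fixed final time. For the symmetrized samplers of Leach, Lin and Morzfeld, a formal expansion at fixed time step gives a relative weight variance $O(\varepsilon^2)$. We prove the bound $O(\varepsilon^k)$, for any $k$, when the drift and log-likelihood are of class $C^{k+2}$, and an exponentially small bound when they are analytic. We assume that trajectories do not blow up and that the optimal paths, of which there may be several, are nondegenerate and known. The bounds are uniform as the time step tends to zero and hold in continuous time. For fixed $k$, the cost is linear in the number of steps, uniformly in $\varepsilon$. For $C^{k+2}$ data, no method with a bounded number of function evaluations has a better worst-case exponent.

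## 1 Introduction

Let $X$ solve the stochastic differential equation (SDE)
$$dX_t=f(X_t)\,dt+\sqrt\varepsilon\,dB_t,\qquad X_0=x_0\in\mathbb R^D,\quad 0\le t\le1,\tag{1.1}$$
and suppose that a measurement at the final time has likelihood $e^{-g(X_1)/\varepsilon}$. Other final times and scalar noise amplitudes reduce to this case by rescaling. One step of a particle filter must produce weighted paths that represent the conditional law of $X$, usually after discretizing (1.1) with $N$ steps. Its efficiency is governed by the relative variance $Q$ of the weights.

Vanden-Eijnden and Weare [21] obtained $Q\to0$ as $\varepsilon\to0$ by steering each sample along a continually recomputed optimal path. Spiliopoulos [19] expanded the second moment for smooth controls in regions of strong regularity. Ferré and Grafke [9] expanded the control around the optimal path. Ferré [8] gave a criterion for higher-order efficiency, and applied it to a control with $\log(1+Q)=O(\varepsilon)$.

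Building on [11], Leach, Lin and Morzfeld [14] reached $Q=O(\varepsilon^2)$ by symmetrizing two samplers, the linear map and the dynamic linear map. Their expansion is formal, holds $N$ fixed, and assumes unique optimal paths. They list multimodal targets and symmetrization in continuous time as open problems.

In finite dimension $d$, approximations of every order are known in weaker senses. Katsevich and Katsevich [13] obtain a total variation error $O(d^{l+1}\varepsilon^l)$. Ma and Yu [15], extending [16], combine polynomial corrections with symmetrization and obtain Kullback–Leibler errors $O((d^3\varepsilon)^{2l})$, up to logarithms. These errors do not control $Q$, which is a $\chi^2$ divergence. Moreover, $d=ND$ for a discretized SDE, so the bounds are lost as $N\to\infty$. Importance sampling with uncorrected Laplace approximations is studied in [18], and for several modes in [7].

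In this paper we construct samplers for which $Q$ has any prescribed order in $\varepsilon$, uniformly in $N$, under the smoothness and nondegeneracy assumptions of Section 2. We expand the *square root* of the linear map weight, truncate, and square. The resulting law on paths can be normalized and sampled exactly in $O(N)$ operations. A small additional component, which widens the Gaussian in a few slowly varying directions, controls the tails.

Several ingredients are borrowed. Squared polynomial densities appear in [10], and defensive mixtures in [12]. Approximating the square root of a density and adding a defensive term is the approach of Cui and Dolgov [5]; see also [6] and, for state-space models, [22]. Polygonal approximation and Taylor expansion in the noise are classical tools for Laplace's method on Wiener space [17, 1, 3], and such expansions serve as control variates in [20]. Our backward recursion uses the principle behind polynomial processes [4], and our first lower bound uses Bakhvalov's method [2].

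**Paper organization.** Section 2 states the theorems, and Section 3 recalls the linear map. Section 4 introduces the new sampler and proves the upper bounds. The examples of Section 5 show that these are sharp. Section 6 verifies the assumptions in the continuous-time limit, and Section 7 discusses what remains open.

## 2 Problem statement and summary of results

We describe a trajectory by the noise that drives it. Let $\Delta t=1/N$, and let $\Omega$ be the space of continuous paths $\omega:[0,1]\to\mathbb R^D$ that start at $0$ and are linear between the times $n\Delta t$. With $\omega_n=\omega(n\Delta t)$, the Euler trajectory $x(\omega)$ is given by
$$x_{n+1}=x_n+\Delta t\,f(x_n)+\omega_{n+1}-\omega_n .\tag{2.1}$$
We also allow $N=\infty$. Then $\Omega$ contains all continuous paths starting at $0$, and $x(t)=x_0+\int_0^tf(x(s))\,ds+\omega(t)$. Put
$$|\omega|=\sup_t|\omega(t)|,\qquad \|\omega\|^2=\int_0^1|\dot\omega|^2dt,$$
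so that $|\omega|\le\|\omega\|$. Let $\Phi(\omega)$ be the value of $g$ at the endpoint of $x(\omega)$. The action is
$$F(\omega)=\tfrac12\|\omega\|^2+\Phi(\omega).$$

Let $\gamma$ and $\gamma_\varepsilon$ be the laws on $\Omega$ of the interpolated processes $B$ and $\sqrt\varepsilon B$. The target distribution is $\mu/Z$, where
$$\mu=e^{-\Phi/\varepsilon}\gamma_\varepsilon,\qquad Z=\mu(\Omega).$$
A sample from a proposal distribution $q$ receives the weight $W=d\mu/dq$. Thus $\mathrm E_qW=Z$, and the relative variance is
$$Q=\operatorname{Var}_q[W]/Z^2 .$$

Fix $f$ and $g\ge0$, both at least $C^3$. Our bounds are uniform over any set $\mathcal P$ of pairs $(N,x_0)$, $1\le N\le\infty$, with the following two properties.

**(A1) No blow-up.** For every $R$, one ball in $\mathbb R^D$ contains all trajectories $x(\omega)$ with $|\omega|\le R$ and $(N,x_0)\in\mathcal P$.

**(A2) Nondegenerate optimal paths.** There are constants $\kappa,J_0,R_0>0$ such that, for each pair in $\mathcal P$, we are given distinct critical points $\omega^1,\dots,\omega^J$ of $F$, with $J\le J_0$ and $|\omega^j|\le R_0$, for which
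$$F''(\omega^j)[v,v]\ge\kappa\|v\|^2,\qquad F(\omega)\ge F_*+\frac\kappa2\min_j|\omega-\omega^j|^2 .$$
Here $F_*=\min_jF(\omega^j)$, and $v,\omega\in\Omega$ are arbitrary with $\|v\|,\|\omega\|<\infty$.

For a single pair with $N<\infty$, both properties hold whenever the global minimizers of $F$ are nondegenerate. Under a growth condition on $f$, nondegeneracy in continuous time gives them for all large $N$ at once. Both facts are proved in Section 6.

The sampler, defined in Section 4.2, is called the *square-root map* (SRM) of order $k\ge1$. Its proposal uses derivatives of $f$ and $g$ of order at most $k+1$ along the trajectories $x(\omega^j)$.

**Theorem 1.** *Assume (A1) and (A2). The following hold uniformly over $\mathcal P$.*

*(a) If $f,g\in C^{k+2}$, the SRM of order $k$ has $Q\le C_k\varepsilon^k$ for $\varepsilon\le c_k$.*

*(b) If $f$ and $g$ are real analytic, there are $C,c>0$, independent of $k$, such that*
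$$Q\le(Ck\varepsilon)^k\qquad\text{whenever }k\varepsilon\le c .$$
*For $\varepsilon\le c$, the order $k=\lfloor c/\varepsilon\rfloor$ gives $Q\le e^{-c/(2\varepsilon)}$.*

*(c) If $k$ is even and $f,g\in C^{k+2}$, a symmetrized SRM achieves the bound in (a) while computing derivatives only up to order $k$.*

*(d) Let $N<\infty$ and $L=\binom{6k+4D}{4D}$. Given the $\omega^j$, either sampler produces an exact draw from its proposal, and the weight $W$, in an expected number $JNL^{O(1)}$ of operations, including set-up.*

| Method | Data | $Q(\varepsilon)$ | Scope |
|---|---|---|---|
| Linear and dynamic linear map [14] | smooth | $O(\varepsilon)$ | formal, one mode |
| Their symmetrizations [14] | smooth | $O(\varepsilon^2)$ | formal, one mode, fixed $N$ |
| **SRM of order $k$** | $C^{k+2}$ | $O(\varepsilon^k)$ | proved under (A1), (A2) |
| **SRM of order $\lfloor c/\varepsilon\rfloor$** | analytic | $\le e^{-c/(2\varepsilon)}$ | proved under (A1), (A2) |

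The rates are already sharp for Brownian motion. Let $\mathcal G_k$ consist of the functions $g\in C^{k+2}$ with $g(0)=1$ and $\nabla g(0)=0$, such that $g-1$ and its derivatives up to order $k+2$ are bounded by $1/2$ in operator norm.

**Theorem 2.** *Let $f=0$ and $x_0=0$, with any $N$.*

*(a) Theorem 1(a) holds uniformly over $\mathcal G_k$. Conversely, suppose that a randomized algorithm evaluates $g\in\mathcal G_k$ and its derivatives at adaptively chosen points, at most $n\ge1$ of them on average, and returns $W$. Then, for $\varepsilon\le1$,*
$$\sup_{g\in\mathcal G_k}\frac{\mathrm E(W-Z)^2}{Z^2}\ge c_{k,D}\,n^{-1-(2k+4)/D}\,\varepsilon^k .$$

*(b) Let $D=1$, $g_0=1$ and $g_1=1+\frac18(\frac12\sin x)^{k+2}$. Theorem 1(b) applies to both with absolute constants. They have the same optimal path, and the same derivatives along it up to order $k+1$. If $12k\varepsilon\le1$, every proposal has $Q\ge(ck\varepsilon)^k$ for at least one of them, where $c>0$ is absolute.*

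**Notes.**

1. An operation is a real arithmetic operation, a uniform or normal draw, or an evaluation of an elementary function or of a partial derivative of $f$ or $g$. The number $L$ is polynomial in $D$ for fixed $k$, and in $k$ for fixed $D$. For fixed $D$, the exponential bound therefore costs $N$ times a power of $1/\varepsilon$.
2. The cost of finding the $\omega^j$ is not counted. It is paid once, whereas the dynamic linear map solves an optimization problem at every step of every sample.
3. Constants depend on $D$, on the constants in (A1) and (A2), and on local bounds for $f$, $g$ and their derivatives or holomorphic extensions. They depend on $k$ only in the case of finite smoothness. The letters $c$ and $C$ denote positive constants of this kind.

## 3 Background

We first record that $\Phi$ is smooth in the supremum norm, uniformly in $N$.

**Lemma 1.** *Assume (A1) and $f,g\in C^r$. Then $\Phi$ is $C^r$, and for every $R$ there is $K$ such that*
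$$|\Phi^{(i)}(\omega)[v_1,\dots,v_i]|\le K|v_1|\cdots|v_i|\qquad(|\omega|\le R,\ 0\le i\le r).$$
*If $f$ and $g$ are analytic, there is also $r_1>0$ such that, for $|\omega|\le R$ and $|v|\le1$, the function $\tau\mapsto\Phi(\omega+\tau v)$ extends holomorphically to $|\tau|<2r_1$ with a uniform bound.*

*Proof.* The trajectory solves $x=x_0+\omega+\mathcal Jf(x)$, where $\mathcal J$ is the time integral or its left Riemann sum. By (A1), $x$ stays in a fixed ball, on which $|f'|\le K_1$, say. By Gronwall's inequality, $I-\mathcal Jf'(x)$ has an inverse of norm at most $e^{K_1}$. The implicit function theorem shows that $x(\omega)$ is $C^r$. For $i\ge2$, its $i$th derivative is this inverse applied to an expression in lower derivatives of $x$ and in $f'',\dots,f^{(i)}$. The bounds follow by induction and the chain rule.

Analytic $f$ and $g$ have bounded holomorphic extensions to a complex neighborhood of the ball, where again $|f'|\le K_1$ after enlarging $K_1$. Start the Picard iteration for the forcing $\omega+\tau v$ at $x(\omega)$. For small $|\tau|$, the iterates stay within $|\tau|e^{K_1}$ of $x(\omega)$, are holomorphic in $\tau$, and converge uniformly. ∎

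### 3.1 Linear map

Put $\delta=\sqrt\varepsilon$. Whenever an index $j$ is fixed, we use the coordinate $z$ defined by $\omega=\omega^j+\delta z$, and we write measures in either coordinate. Let
$$\Gamma_j(v)=\Phi(\omega^j+v)-\Phi(\omega^j)-\Phi'(\omega^j)v .$$
The Cameron–Martin formula and $F'(\omega^j)=0$ give
$$\mu(dz)=\exp\{-[F(\omega^j)+\Gamma_j(\delta z)]/\varepsilon\}\,\gamma(dz).\tag{3.1}$$
The linear map proposes from the centered Gaussian probability measure
$$\nu_j(dz)=d_j^{-1}\exp\{-\tfrac12\Phi''(\omega^j)[z,z]\}\,\gamma(dz).$$
Lemma 2 below shows that the normalizing constant $d_j$ is finite. (In [14] the Gaussian is formed in the state variables. The two versions agree when $f$ is affine.) Define
$$S_j(\tau,z)=\tau^{-2}\Gamma_j(\tau z)-\tfrac12\Phi''(\omega^j)[z,z],\qquad u_j=e^{-S_j/2},\qquad m_j=d_je^{-F(\omega^j)/\varepsilon},$$
with $S_j(0,z)=0$. Then
$$\mu=m_j\,u_j(\delta,z)^2\,\nu_j ,\tag{3.2}$$
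so the linear map weight is proportional to $u_j(\delta,z)^2$.

### 3.2 Symmetrized linear map

The symmetrization of [11, 14] draws $z$ and returns one of $\pm z$, with probabilities proportional to $u_j(\delta,\pm z)^2$. The new weight is the average of the two old ones. Since
$$u_j(\tau,-z)=u_j(-\tau,z),\tag{3.3}$$
this average is even in $\delta$. The term of order $\delta$ disappears and the term of order $\delta^2$ remains, which suggests $Q=O(\varepsilon^2)$.

## 4 Square-root map and its symmetrization

### 4.1 An example with infinite variance

Local expansions alone cannot bound $Q$. Take $D=1$, $f=0$, $x_0=0$ and $g(x)=2\sqrt{1+x^2}$. The action is analytic and strongly convex. Under the linear map the endpoint has law $\mathcal N(0,\varepsilon/3)$, and the weight is proportional to $e^{(x^2-g(x))/\varepsilon}$. Its second moment is a multiple of
$$\int e^{(x^2/2-2g(x))/\varepsilon}\,dx=\infty .$$
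The weight is even, so symmetrization leaves it unchanged. Both samplers have $Q=\infty$ for every $\varepsilon$ and $N$. We must therefore correct the proposal far from the optimal paths as well as near them.

### 4.2 Square-root map

Let $P_j(\tau,z)$ be the Taylor polynomial of degree $k-1$ of $\tau\mapsto u_j(\tau,z)$ at $0$. The coefficient of $\tau^i$ in $S_j$ has degree $i+2$ in $z$, so $P_j$ has degree at most $3(k-1)$ in $z$. In analogy with (3.2), set
$$\mu_j=m_j\,P_j(\delta,z)^2\,\nu_j .\tag{4.1}$$

For the tails, let $\Pi_M$ denote linear interpolation at the times $\lfloor iN/M\rfloor/N$, $0\le i\le M$, or at the times $i/M$ if $N=\infty$. This is an orthogonal projection for $\|\cdot\|$, of rank at most $MD$. It satisfies $|\Pi_Mz|\le|z|$, and it is the identity if $M\ge N$. Write $\bar z=\Pi_Mz$ and $z^\perp=z-\bar z$.

Let $\pi_{j,M}$ be the law of $\omega^j+\bar\zeta+\delta\zeta^\perp$ with $\zeta\sim\gamma$. Its coarse part has fluctuations of order one. In the coordinate $z$,
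$$\pi_{j,M}(dz)=\delta^{\operatorname{rank}\Pi_M}\exp\{\tfrac12(1-\varepsilon)\|\bar z\|^2\}\,\gamma(dz).\tag{4.2}$$
To avoid having to choose $M$, we use the probability measure
$$\pi=\frac12\gamma_\varepsilon+\frac1{2J}\sum_{j=1}^J\ \sum_{M=2,4,8,\dots}\frac1M\,\pi_{j,M}.$$
The SRM of order $k$ is the proposal
$$q=\frac{\lambda}{\lambda(\Omega)},\qquad \lambda=\sum_j\mu_j+\eta\,m\,\pi,\qquad m=\sum_jm_j,\quad \eta=(k\varepsilon)^k .\tag{4.3}$$

> **Algorithm 1: Square-root map**
>
> 1. For each $j$, compute $\nu_j$ and the polynomials $\Psi_N,\dots,\Psi_0$ of (4.7). These give $\mu_j(\Omega)$.
> 2. Select a component of $\lambda$ with probability proportional to its mass.
> 3. Draw $\omega$ from that component. For $\mu_j$, proceed forward in time using (4.8).
> 4. Return $x(\omega)$ with the weight $W=\lambda(\Omega)\,(d\mu/d\lambda)(\omega)$.

The polynomial $P_j^2$ has $ND$ variables, so listing its coefficients would be too expensive. The next proof replaces it by polynomials in $4D+2$ variables.

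*Proof of Theorem 1(d) for the SRM.* Fix $j$, and let $\varphi=x(\omega^j)$ and $T_n=I+\Delta t\,f'(\varphi_n)$.

*Step 1: expansion of the trajectory.* Substitute $\varphi_n+\tau a+\tau^2b+\tau^3y$, with $a,b,y\in\mathbb R^D$, into the Taylor polynomial of degree $k+1$ of $f$ at $\varphi_n$. Discard the terms of degree at most two in $\tau$, and divide by $\tau^3$. Call the result $f_n^\sharp(\tau,a,b,y)$. Define $g^\sharp$ in the same way at $\varphi_N$. Starting from zero, let
$$\begin{aligned}
a_{n+1}&=T_na_n+z_{n+1}-z_n,\\
b_{n+1}&=T_nb_n+\tfrac12\Delta t\,f''(\varphi_n)[a_n,a_n],\\
y_{n+1}(\tau)&=y_n(\tau)+\Delta t\,f_n^\sharp(\tau,a_n,b_n,y_n(\tau))\pmod{\tau^k}.
\end{aligned}\tag{4.4}$$
Induction in (2.1) gives $x_n(\omega^j+\tau z)=\varphi_n+\tau a_n+\tau^2b_n+\tau^3y_n(\tau)+O(\tau^{k+2})$. Hence
$$S_j(\tau,z)=\tau\,g^\sharp(\tau,a_N,b_N,y_N(\tau))+O(\tau^k).\tag{4.5}$$

*Step 2: the Gaussian part.* With $p_N=\nabla g(\varphi_N)$ and $p_n=T_n^{\mathsf T}p_{n+1}$, the same expansion gives
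$$\Phi''(\omega^j)[z,z]=g''(\varphi_N)[a_N,a_N]+\Delta t\sum_{n<N}p_{n+1}\cdot f''(\varphi_n)[a_n,a_n].$$
The linear map $z\mapsto(a_1,\dots,a_N)$ has determinant one. Under $\nu_j$, the vector $(a_n)$ therefore has a block tridiagonal precision matrix, which is positive definite by (A2). Backward block elimination takes $O(ND^3)$ operations. It yields $d_j$ and a representation
$$a_{n+1}=\widehat T_na_n+\Sigma_n\xi_n,\tag{4.6}$$
with independent standard normal vectors $\xi_n$.

*Step 3: conditional expectations of $P_j^2$.* Introduce second copies $\tau',y'$ of $\tau,y$, and compute modulo $\tau^k$ and $\tau'^k$. Define polynomials in $(\tau,\tau',a,b,y,y')$ by
$$\begin{aligned}
\Psi_N&=\exp\{-\tfrac12\tau g^\sharp(\tau,a,b,y)-\tfrac12\tau'g^\sharp(\tau',a,b,y')\},\\
\Psi_n&=\mathrm E_\xi\,\Psi_{n+1}\big(\tau,\tau',\ \widehat T_na+\Sigma_n\xi,\ T_nb+\tfrac12\Delta t\,f''(\varphi_n)[a,a],\\
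&\qquad\qquad\qquad y+\Delta t\,f_n^\sharp(\tau,a,b,y),\ y'+\Delta t\,f_n^\sharp(\tau',a,b,y')\big).
\end{aligned}\tag{4.7}$$
Their degrees are bounded independently of $N$. To see this, give $\tau,\tau'$ the grade $-1$, and give the entries of $a,b,y,y'$ the grades $1,2,3,3$. Since $\tau a+\tau^2b+\tau^3y$ has grade $0$, both $f_n^\sharp$ and $g^\sharp$ are homogeneous of grade $3$. The polynomial $\tau g^\sharp$ has grade $2$, and its $k$th power vanishes modulo $\tau^k$. So every monomial of $\Psi_N$ has grade at most $4(k-1)$.

The recursion never raises the grade. Since the powers of $\tau$ and $\tau'$ are below $k$, every $\Psi_n$ has degree at most $6(k-1)$ in $(a,b,y,y')$. It thus has at most $k^2L$ coefficients. So do the partial products formed when substituting into a monomial, if its powers of $\tau,\tau'$ are taken first. Each step of (4.7) therefore costs $L^{O(1)}$.

Define the number $\psi_n$ by substituting $a_n,b_n,y_n(\tau),y_n(\tau')$ into $\Psi_n$, reducing modulo $\tau^k$ and $\tau'^k$, and then setting $\tau=\tau'=\delta$. By (4.5), $\psi_N=P_j(\delta,z)^2$. Reduction and evaluation are linear, so (4.7) gives
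$$\psi_n=\mathrm E_{\nu_j}\big[P_j(\delta,z)^2\mid\xi_0,\dots,\xi_{n-1}\big].$$
In particular $\mu_j(\Omega)=m_j\psi_0$, which is positive because $P_j(\delta,0)=1$. Under the normalized $\mu_j$, the law of $\xi_n$ given the past is
$$(\psi_{n+1}/\psi_n)\,\mathcal N(0,I).\tag{4.8}$$

*Step 4: exact sampling.* As a function of $\xi_n$, $\psi_{n+1}$ is an average of squares of polynomials of degree at most $3k$. Let $h_\iota$ be the orthonormal Hermite polynomials, and let $\varrho=3k/(3k+D)$. Cauchy–Schwarz and Mehler's formula give
$$\frac{\psi_{n+1}}{\psi_n}\le\sum_{|\iota|\le3k}h_\iota(\xi_n)^2\le\varrho^{-3k}\sum_\iota\varrho^{|\iota|}h_\iota(\xi_n)^2=\frac{e^{\varrho|\xi_n|^2/(1+\varrho)}}{\varrho^{3k}(1-\varrho^2)^{D/2}} .$$
Thus (4.8) can be sampled by rejection from $\mathcal N(0,\frac{1+\varrho}{1-\varrho}I)$. The expected number of trials is
$$\varrho^{-3k}(1-\varrho)^{-D}\le(3k+D+1)\binom{3k+D}{D}\le L^2 .$$
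The first inequality holds because $3k$ is a mode of the binomial law with parameters $3k+D$ and $\varrho$. A draw from $\pi$ costs $O(ND)$.

*Step 5: the weight.* One pass through (2.1), and one through (4.4) for each $j$, give $\Phi(\omega)$ and all the ratios $d\mu_j/d\mu=P_j^2/u_j^2$. By (3.1) and (4.2), $d\pi/d\mu$ needs in addition only the numbers $\|\Pi_Mz\|^2$. Each costs $O(MD)$, and those with $M\ge N$ coincide. Their total cost is $O(JND)$. ∎

### 4.3 Small-noise analysis

Let $K_0=\sup_{\mathcal P}\Phi(0)$, so that $0\le F_*\le K_0$. Subtracting $F_*$ from $g$ changes neither $q$ nor $Q$. We may therefore assume
$$F_*=0,\qquad \Phi\ge-K_0 .$$
Fix $R\ge R_0+1$ with $R^2/(2D)\ge2K_0+2$, and take $K$ from Lemma 1 for the radius $3R$. Let $V_0=\{|\omega|>R\}$. Partition the rest of $\Omega$ into cells $V_1,\dots,V_J$, according to the nearest $\omega^j$ in the supremum norm.

The next lemma supplies the global estimates. The point of part (b) is that the power of $\varepsilon$ lost by using $\pi$ does not depend on $N$.

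**Lemma 2.** *There are $\beta,c,C>0$ and an integer $M$, all independent of $k$, such that the following hold for $\varepsilon\le c$ and $1\le j\le J$.*

*(a) We have $c\le d_j\le C$, $\ c\le m\le C$, $\ Z\ge c$, and*
$$\int e^{\beta|z|^2}d\nu_j\le C,\qquad \int_{V_j}e^{\beta|z|^2}d\mu\le C .$$

*(b) We have*
$$\int_{V_j}\Big(\frac{d\mu}{d\pi}\Big)^2d\mu\le C\varepsilon^{-MD},\qquad \int_{V_0}\frac{d\mu}{d\pi}\,d\mu\le Ce^{-2/\varepsilon}.$$

*Proof.* For now let $M$ be arbitrary. For $\omega\in V_j$, put $v=\omega-\omega^j$ and
$$\mathcal E(v)=F(\omega^j)+\tfrac12\|\bar v\|^2+\Gamma_j(v)=F(\omega^j+\bar v)+\Gamma_j(v)-\Gamma_j(\bar v).$$
By the definition of $V_j$, the path $\omega^j+\bar v=\omega-v^\perp$ is at distance at least $|v|-|v^\perp|$ from every $\omega^i$. So (A2) gives
$$F(\omega^j+\bar v)\ge\frac\kappa2\big(|v|-|v^\perp|\big)_+^2\ge\frac\kappa4|v|^2-\frac\kappa2|v^\perp|^2 .$$
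Since $|\bar v|\le|v|\le2R$, Lemma 1 gives $|\Gamma_j(v)-\Gamma_j(\bar v)|\le K|v||v^\perp|$ and $|\Gamma_j(v)|\le\frac K2|v|^2$. We obtain two lower bounds:
$$\mathcal E(v)\ge\frac\kappa8|v|^2-\Big(\frac\kappa2+\frac{2K^2}\kappa\Big)|v^\perp|^2,\qquad \mathcal E(v)\ge\frac12\|\bar v\|^2-\frac K2|v|^2 .$$
A convex combination, with small weight on the second, yields
$$\mathcal E(v)\ge\beta\big(\|\bar v\|^2+|v|^2\big)-\Lambda|v^\perp|^2,\tag{4.9}$$
where $\beta,\Lambda>0$ do not depend on $M$.

The same argument proves (4.9), for all $v\in\Omega$, with $\frac12\|\bar v\|^2+\frac12\Phi''(\omega^j)[v,v]$ in place of $\mathcal E(v)$. In that case one starts from $F''(\omega^j)[\bar v,\bar v]\ge\kappa(|v|-|v^\perp|)_+^2$. By (3.1), it follows that
$$\mathbf 1_{V_j}\frac{d\mu}{d\gamma}(z)\le e^{-\beta|z|^2}Y(z),\qquad e^{-\frac12\Phi''(\omega^j)[z,z]}\le e^{-\beta|z|^2}Y(z),\tag{4.10}$$
where
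$$Y(z)=\exp\{(\tfrac12-\beta)\|\bar z\|^2+\Lambda|z^\perp|^2\}.$$

Under $\gamma$, the path $\bar z$ is a standard Gaussian vector for $\|\cdot\|$, of dimension at most $MD$, and it is independent of $z^\perp$. The path $z^\perp$ is either zero or consists of $M$ interpolated Brownian bridges on intervals of length at most $2/M$. A scalar bridge of length $\ell$ exceeds $r$ in absolute value with probability at most $2e^{-2r^2/\ell}$. Hence
$$\gamma(|z^\perp|>r)\le2MD\,e^{-Mr^2/D}.$$
Now fix a power of two $M\ge\max(2,6\Lambda D)$. Then $\int e^{3\Lambda|z^\perp|^2}d\gamma\le C$, and so $\int Y\,d\gamma\le C$ and $d_j\le C$.

Restricting to $|z|\le1$ gives $d_j\ge e^{-K/2}\,\mathrm P(\sup_t|B_t|\le1)$. The same lower bound holds for $Z$, by (3.1) at an index with $F(\omega^j)=0$. That index also gives $m\ge c$, while $m\le\sum_jd_j\le C$. The two integral bounds in (a) now follow from (4.10).

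For (b), use $\pi\ge\pi_{j,M}/(2JM)$ together with (4.2) and (4.10):
$$\int_{V_j}\Big(\frac{d\mu}{d\pi}\Big)^2d\mu\le C\varepsilon^{-MD}\int\exp\{(\tfrac12-3\beta+\varepsilon)\|\bar z\|^2+3\Lambda|z^\perp|^2\}\,d\gamma .$$
The last integral is bounded for $\varepsilon\le\beta$. Finally, $\pi\ge\gamma_\varepsilon/2$ and $\mu\le e^{K_0/\varepsilon}\gamma_\varepsilon$. The integral over $V_0$ is therefore at most
$$2e^{2K_0/\varepsilon}\gamma_\varepsilon(V_0)\le4D\,e^{2K_0/\varepsilon}e^{-R^2/(2D\varepsilon)}\le4D\,e^{-2/\varepsilon}.\qquad∎$$

We next compare $\mu_j$ with $\mu$ near $\omega^j$.

**Lemma 3.** *Let $f,g\in C^{k+2}$ and $\alpha>0$. There are $r_0>0$ and $A\ge1$ with the following property. Put*
$$U_j=\{|\omega-\omega^j|\le r_0\},\qquad \theta=(Ak\varepsilon)^{k/2},\qquad \Theta(z)=\theta e^{\alpha|z|^2}.$$
*Then $U_j\subset V_j$ and, for $\varepsilon\le1$,*
$$\Big|\frac{d\mu_j}{d\mu}-1\Big|\le\Theta\quad\text{on }U_j,\qquad 1+|P_j(\delta,z)|\le\Theta\quad\text{off }U_j.\tag{4.11}$$
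*If $f$ and $g$ are analytic, $r_0$ and $A$ can be chosen independently of $k$.*

*Proof.* For $v=\omega^i-\omega^j$ with $i\ne j$,
$$0=\big(F'(\omega^i)-F'(\omega^j)\big)v\ge\kappa|v|^2-K|v|^3 ,$$
so $|v|\ge\kappa/K$. Hence $U_j\subset V_j$ for $r_0<\min(1,\kappa/(2K))$. We now drop the index $j$ from $S$, $u$ and $P$.

*Finite smoothness.* Taylor's formula gives
$$S(\tau,z)=\int_0^1(1-s)\big(\Phi''(\omega^j+s\tau z)-\Phi''(\omega^j)\big)[z,z]\,ds .$$
For $|\tau z|\le r_0$, we deduce $|S|\le Kr_0|z|^2$ and $|\partial_\tau^iS|\le K|z|^{i+2}$ for $1\le i\le k$. In particular, the coefficients of $P(\cdot,z)$ are at most $C(1+|z|)^{3k}$ in absolute value, for every $z$.

Let $H(\tau)=P(\tau,z)^2-u(\tau,z)^2$. On $U_j$ and for $|\tau|\le\delta$, the chain rule gives
$$|H^{(k)}(\tau)|\le C(1+|z|)^{6k}e^{Kr_0|z|^2},\qquad u(\tau,z)^2\ge e^{-Kr_0|z|^2}.\tag{4.12}$$
The derivatives of $H$ of order below $k$ vanish at $0$. Hence, on $U_j$,
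$$\Big|\frac{d\mu_j}{d\mu}-1\Big|=\frac{|H(\delta)|}{u(\delta,z)^2}\le C\delta^k(1+|z|)^{6k}e^{2Kr_0|z|^2}.$$
Off $U_j$ we have $1\le(\delta|z|/r_0)^k$, so $1+|P|\le C(\delta/r_0)^k(1+|z|)^{4k}$. Choose $r_0$ with $2Kr_0\le\alpha/2$, and then $A$ large.

*Analytic data.* Lemma 1 and Cauchy's estimates give $|S(\tau,z)|\le K'|\tau||z|^3$ for complex $\tau$ with $|\tau||z|\le r_1$. Choose $r_0$ with $2r_0\le r_1$ and $4K'r_0\le\alpha/2$. For $z\ne0$, put
$$w=\delta|z|/r_0,\qquad \Xi=e^{K'r_0|z|^2}.$$
On the disc $|\tau|\le2r_0/|z|$, both $|u|$ and $|u|^{-1}$ are at most $\Xi$. So the $i$th term of the Taylor series of $u$, evaluated at $\tau=\delta$, has modulus at most $\Xi(w/2)^i$.

If $w\le1$, summing over $i\ge k$ gives $|P/u-1|\le\Xi^2w^k$, and hence $|P^2/u^2-1|\le3\Xi^4w^k$. If $w>1$, summing over $i<k$ gives $1+|P|\le3\Xi w^k$. Finally, $\Xi^4\le e^{\alpha|z|^2/2}$ and $|z|^k\le(k/\alpha)^{k/2}e^{\alpha|z|^2/2}$. Thus (4.11) holds with $A=\max(1,9/(\alpha r_0^2))$. ∎

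*Proof of Theorem 1(a) and (b).* Take $\beta$ and $M$ from Lemma 2. Apply Lemma 3 with $\alpha=\beta/s$, where $s=8+2MD$. Assume that $\varepsilon$ is small enough for Lemma 2 and that $A^2k\varepsilon\le1/e$. Then
$$\theta^2\le A\varepsilon,\qquad e^{-1/\varepsilon}\le\eta=A^{-k}\theta^2 .\tag{4.13}$$
The first inequality holds because $x\mapsto(A\varepsilon x)^x$ decreases on $[1,k]$. The second is $x^ke^{-x}\le k^k$ at $x=1/\varepsilon$.

Identify measures with their densities relative to $\gamma_\varepsilon$, and let
$$\mathcal I=\int\frac{(\mu-\lambda)^2}{\lambda}=\int\frac{\mu^2}\lambda-2Z+\lambda(\Omega).$$
We have $\operatorname{Var}_qW\le\mathrm E_q(W-\lambda(\Omega))^2=\lambda(\Omega)\mathcal I$ and $\lambda(\Omega)\le2Z+\mathcal I$. Hence
$$Q\le2\mathcal I/Z+(\mathcal I/Z)^2 .\tag{4.14}$$

Let $G_j=\{\Theta(z)\le1/2\}$, in the coordinate centered at $\omega^j$. By (4.11), $G_j\subset U_j\subset V_j$. Let $\mathcal B$ be the complement of $\bigcup_jG_j$. Use $\mu^2/\lambda\le\mu^2/\mu_j$ on $G_j$, and $\mu^2/\lambda\le\mu^2/(\eta m\pi)$ on $\mathcal B$. This gives
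$$\mathcal I\le\sum_j\int_{G_j}\frac{(\mu-\mu_j)^2}{\mu_j}+\sum_j\mu_j(G_j^c)+\eta m+\frac1{\eta m}\int_{\mathcal B}\frac{d\mu}{d\pi}\,d\mu .\tag{4.15}$$

On $G_j$ we have $\mu_j\ge\mu/2$. By (4.11) and Lemma 2(a), each integral in the first sum is at most $2\int_{V_j}\Theta^2d\mu\le C\theta^2$.

On $U_j\setminus G_j$ we have $d\mu_j/d\mu\le1+\Theta\le6\Theta^2$, and off $U_j$ we have $P_j^2\le\Theta^2$. Thus
$$\mu_j(G_j^c)\le6\int_{V_j}\Theta^2d\mu+m_j\int\Theta^2d\nu_j\le C\theta^2 .$$
The third term of (4.15) is also at most $C\theta^2$.

For the last term, Markov's inequality gives
$$\mu(V_j\setminus G_j)\le\int_{V_j}(2\Theta)^sd\mu\le C\theta^s .$$
By Cauchy–Schwarz, Lemma 2(b) and (4.13),
$$\int_{V_j\setminus G_j}\frac{d\mu}{d\pi}\,d\mu\le C\varepsilon^{-MD/2}\theta^{4+MD}\le C\theta^4 .$$
The integral over $V_0$ is at most $C\eta^2\le C\theta^4$. So the last term of (4.15) is at most $CA^k\theta^2$.

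Altogether $\mathcal I\le C(A^2k\varepsilon)^k$. Since $Z\ge c$, (4.14) gives
$$Q\le C(A^2k\varepsilon)^k .$$
This proves (a). For analytic data, $A$ and $C$ do not depend on $k$, so $Q\le(Ck\varepsilon)^k$ for $k\varepsilon\le c$, with a larger $C$. Decrease $c$ until $Cc\le1/e$. Then $k=\lfloor c/\varepsilon\rfloor\ge1$ gives $Q\le e^{-k}\le e^{-c/(2\varepsilon)}$. ∎

### 4.4 Symmetrization

For even $k$, the last term of $P_j$ is odd in $z$. The reflection step of Section 3.2 lets us omit it.

Let $P_j$ now be the Taylor polynomial of degree $k-2$. Draw $z$ from the normalized measure $P_j(\delta,z)^2\nu_j$, and return one of $\pm z$ with probabilities proportional to $u_j(\delta,\pm z)^2$. Since $\nu_j$ is even, this replaces (4.1) by
$$\mu_j=\frac{P_j(\delta,z)^2+P_j(\delta,-z)^2}{u_j(\delta,z)^2+u_j(\delta,-z)^2}\;\mu .\tag{4.16}$$
The reflection preserves the mass of every set that is symmetric in $z$. The symmetrized SRM of order $k$ is (4.3) with these $\mu_j$ and the same $\eta=(k\varepsilon)^k$. For $k=2$ and $J=1$, it is the symmetrized linear map with the defensive component added.

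*Proof of Theorem 1(c) and the rest of (d).* Let $H=P_j^2-u_j^2$ as before. The identity (3.3) passes to $P_j$, so
$$\frac{d\mu_j}{d\mu}-1=\frac{H(\delta)+H(-\delta)}{u_j(\delta,z)^2+u_j(-\delta,z)^2}.$$
The derivatives of $H(\tau)+H(-\tau)$ at $0$ vanish up to order $k-2$, by the choice of $P_j$. The derivative of order $k-1$ vanishes by parity. The bounds (4.12) still hold, and they give (4.11) as in Lemma 3. Moreover, $U_j$ is symmetric in $z$, so
$$\mu_j(U_j^c)=m_j\int_{U_j^c}P_j^2\,d\nu_j .$$
These are the only properties of $\mu_j$ used in the proof of (a), so (c) follows.

For the cost, run Steps 1–5 of Section 4.2 with $k-1$ in place of $k$. The reflection and the evaluation of (4.16) need $O(J)$ further passes through (2.1) and (4.4). ∎

## 5 Examples showing that the rates are sharp

In this section $f=0$ and $x_0=0$. For every $N$ we then have $Z=\mathrm E\,e^{-g(\delta\xi)/\varepsilon}$, with $\xi$ standard normal. Assumption (A1) is immediate. If $\nabla g(0)=0$ and $|g''|\le1/2$, then $F''[v,v]\ge\frac12\|v\|^2$ everywhere. So (A2) holds with $J=1$, $\omega^1=0$ and $\kappa=1/2$.

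### 5.1 Likelihoods of finite smoothness

*Proof of Theorem 2(a).* The observation above shows that Theorem 1(a) is uniform over $\mathcal G_k$. Note that the SRM evaluates $g$ and its derivatives at only two points per sample.

For the lower bound, let $l=\lceil(2n)^{1/D}\rceil$. Divide $[\delta,2\delta]^D$ into $l^D$ cubes of side $\delta/l$, with lower corners $y_i$. Fix a smooth nonzero $\chi\ge0$, supported in the open unit cube, whose derivatives of orders $0,\dots,k+2$ are bounded by $1/2$. Put
$$\chi_i(x)=(\delta/l)^{k+2}\chi\big(l(x-y_i)/\delta\big).$$
For any bits $\sigma_i\in\{0,1\}$, the function $g=1+\sum_i\sigma_i\chi_i$ lies in $\mathcal G_k$. Because the supports are disjoint and $\chi_i\le\varepsilon$,
$$Z=e^{-1/\varepsilon}\Big(1-\sum_i\sigma_iw_i\Big),\qquad w_i=\mathrm E\big[1-e^{-\chi_i(\delta\xi)/\varepsilon}\big]\ge c\,\delta^kl^{-k-2-D}.$$

Let the bits be independent and fair. Each evaluation depends on at most one bit, so on average at least $l^D/2$ bits are never revealed. Given the algorithm's random numbers and all the answers it receives, these bits remain independent and fair. Their contribution to the conditional variance of $Z$ gives
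$$\mathrm E(W-Z)^2\ge\tfrac18\,e^{-2/\varepsilon}\,l^D\min_iw_i^2\ge c\,e^{-2/\varepsilon}\,\varepsilon^k\,l^{-2k-4-D},$$
where the expectation includes the bits. Some choice of bits attains this bound, and $Z\le e^{-1/\varepsilon}$ for every choice. ∎

### 5.2 Analytic likelihoods

*Proof of Theorem 2(b).* On the strip $|\operatorname{Im}x|\le1$ we have $|g_1-1|\le1/8$. Cauchy's estimate gives $|g_1''|\le1/4$ on $\mathbb R$. So Theorem 1(b) applies with absolute constants, and both optimal paths are $0$. The difference $g_1-g_0$ has a zero of order $k+2$ at the origin.

Let $p_0,p_1$ be the two targets, and let $Q_0,Q_1\in[0,\infty]$ be their relative variances under one proposal. The triangle and Cauchy–Schwarz inequalities give
$$\int|p_1-p_0|\le\sqrt{Q_0}+\sqrt{Q_1}.$$
Under $p_0$, the variable $\xi=\omega(1)/\delta$ is standard normal. With $l=k+2$,
$$\log\frac{dp_1}{dp_0}=\text{const}-v(\xi),\qquad v(\xi)=\frac1{8\varepsilon}\Big(\frac{\sin\delta\xi}2\Big)^l .$$
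Our hypothesis implies $2\delta\sqrt l\le1$. Put $v_0=\frac1{16}\delta^k(\sqrt l/4)^l$, which is at most $1$. Using $x/2\le\sin x\le x$ on $[0,1]$, we find
$$v\le v_0\quad\text{on }[0,\tfrac14],\qquad v\ge2v_0\quad\text{on }[\sqrt l,2\sqrt l].$$
Whatever the constant, $|\log(dp_1/dp_0)|\ge v_0/2$ throughout one of these two intervals. On that interval $|dp_1/dp_0-1|\ge v_0/4$. Each interval has Gaussian measure at least $ce^{-2l}$. Hence
$$\int|p_1-p_0|\ge ce^{-2l}v_0\ge(c'k\varepsilon)^{k/2},$$
and the claim follows. ∎

## 6 Continuous-time limit

The estimates of Section 4 apply directly to $N=\infty$. It remains to show that (A1) and (A2) hold uniformly as $\Delta t\to0$, under conditions on the continuous problem alone.

**Proposition.** *Let $f,g\in C^3$ and $g\ge0$.*

*(a) Suppose that, for some inner product on $\mathbb R^D$ and every $R$,*
$$\langle y,f(y+w)\rangle\le C_R(1+|y|^2)\qquad(y\in\mathbb R^D,\ |w|\le R).\tag{6.1}$$
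*Then (A1) holds for all $N\le\infty$ and $x_0$ in any bounded set.*

*(b) Suppose also that, for $N=\infty$ and $x_0=\bar x$, the Hessian of the action at each global minimizer is bounded below by a positive multiple of $\|v\|^2$. Then (A2) holds on $\{N_0\le N\le\infty,\ |x_0-\bar x|\le r\}$ for some $N_0$ and $r>0$.*

*(c) For a single pair with $N<\infty$, (A1) always holds, and (A2) holds if all global minimizers of $F$ are nondegenerate.*

*Proof of (a).* Use the norm of the given inner product. Let $|\omega|\le R$ and $y_n=x_n-\omega_n$, so that $y_{n+1}=y_n+\Delta t\,f(y_n+\omega_n)$. Put $R_1^2=e^{2C_R+1}\sup(1+|x_0|^2)$, and let $K_1$ bound $|f|$ on the ball of radius $R_1+R$. If $K_1^2\Delta t\le1$ and $|y_n|\le R_1$, then
$$1+|y_{n+1}|^2\le\big(1+(2C_R+1)\Delta t\big)(1+|y_n|^2).$$
By induction, $|y_n|\le R_1$ for all $n\le N$. The finitely many smaller values of $N$ are covered by continuity of the Euler map, and $N=\infty$ by Gronwall's inequality. ∎

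*Proof of (b) and (c).* Let $\mathcal H$ be the Hilbert space of all paths from $0$ with $\|\omega\|<\infty$, and let $\bar F$ be the action for $(\infty,\bar x)$. Extend each discrete action $F$ to $\mathcal H$ by letting $\Phi$ depend only on the grid values.

Bounded subsets of $\mathcal H$ are uniformly Hölder continuous, and hence relatively compact in the supremum norm. Any minimizing sequence for $\bar F$ therefore has a subsequence that converges weakly and uniformly to a minimizer. The norms converge too, so the convergence is strong. The minimizers thus form a compact set. They are isolated by nondegeneracy, so there are finitely many, say $\hat\omega^1,\dots,\hat\omega^J$.

Choose $\kappa_0>0$ and disjoint closed balls $O_j\subset\mathcal H$ around them on which $\bar F''\ge2\kappa_0$. By the same compactness, there is $\zeta>0$ such that $\bar F\ge\min\bar F+3\zeta$ outside the interiors of the $O_j$.

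As $(N,x_0)\to(\infty,\bar x)$, Gronwall's inequality and Hölder continuity show that $F\to\bar F$ uniformly on bounded sets. The third derivatives are uniformly bounded there by Lemma 1. Comparing second differences shows that $F''\to\bar F''$ uniformly on bounded sets as well. Also, $F\ge\frac12\|\omega\|^2$ everywhere. Hence, for $(N,x_0)$ close enough to $(\infty,\bar x)$:

- $F''\ge\kappa_0$ on each $O_j$;
- $F(\hat\omega^j)\le\min\bar F+\zeta$;
- $F\ge\min\bar F+2\zeta$ outside the interiors of the $O_j$.

So $F$ has a unique minimizer $\omega^j$ in $O_j$, and it is an interior point. It lies in $\Omega$, because $\Phi$ does not depend on the component orthogonal to the piecewise linear paths.

On $O_j$, strong convexity gives $F\ge F_*+\frac{\kappa_0}2\|\omega-\omega^j\|^2$. Outside the balls, $F\ge\max(F_*+\zeta,\frac12\|\omega\|^2)$. Since $F_*$ and $\|\omega^1\|$ are bounded, this is at least $F_*+\frac\kappa2\|\omega-\omega^1\|^2$ for a uniform $\kappa\in(0,\kappa_0]$. This proves (b).

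In (c), (A1) follows from continuity of the Euler map. For (A2), apply the argument above in the finite-dimensional space $\Omega$, with $F=\bar F$. ∎

Condition (6.1) holds for every drift of linear growth. It also holds for the Gissinger model used in [14], whose quadratic part $(-x^2x^3,\,x^1x^3,\,x^1x^2)$ is orthogonal to $x$ in the inner product with weights $(2,1,1)$.

Part (b) covers the bimodal Brownian example of [14], where $f=0$ and $g(x)=25(x^2-1)^2$ up to a constant. At $\bar x=0$ the two minimizers are straight lines ending at $\pm\sqrt{0.99}$, and $g''>0$ at both endpoints. Theorem 1 therefore holds uniformly for large $N$ and for $x_0$ near $0$, including the point at which the dominant mode switches.

## 7 Concluding discussion

Under (A1) and (A2), the attainable order of the weight variance is set by the smoothness of the data. It is $\varepsilon^k$ for $C^{k+2}$ data at a cost bounded in $\varepsilon$, and the variance can be made exponentially small for analytic data at polynomial cost. The bounds allow several modes and hold in continuous time, where symmetrization saves one derivative.

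Several questions are not settled here.

1. *Degenerate optimal paths.* Our constants deteriorate as $\kappa\to0$, and we assume that all global minimizers have been found.
2. *Large dimension and long times.* We have not tracked how the variance bounds depend on $D$ or on the final time. The cost is a polynomial in $D$ of high degree, and we report no numerical experiments.
3. *The dynamic linear map.* Our results concern a different sampler. They do not determine how the dynamic linear map behaves on multimodal targets, or how its symmetrization behaves in continuous time.
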